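# Logical Expressiveness of Graph Neural Networks with Readout: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Graph neural networks (*GNNs*) classify the nodes of a graph by repeatedly passing feature vectors along its edges. Their ability to tell nodes apart is governed by the Weisfeiler-Lehman test [12, 14], and hence by $\mathrm{FOC}_2$, first-order logic with two variables and counting quantifiers [3]. Barceló et al. [1] proved a uniform statement about GNNs whose layers also read a sum over the whole graph, called *aggregate-combine-readout GNNs* (*ACR-GNNs*). On finite undirected simple node-colored graphs, every unary $\mathrm{FOC}_2$ formula is captured by one such network, and the network can be taken simple and homogeneous. The converse fails even for first-order properties [6, 9]. A recent survey of the area is [10].

This paper gives a simpler proof of the theorem of Barceló et al. The proofs we know of begin by rewriting the formula. The original one translates it into a modal logic, using a counting extension of a theorem of Lutz, Sattler and Wolter [11]. It then reduces the modalities to eight forms and chooses weights for each form. Cuenca Grau et al. [5] take the same route for networks with bounded aggregation, and Chen and Wang [4] use another normal form.

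We replace the rewriting by one observation. The three inputs of an ACR-GNN layer are obtained by applying the identity matrix, the adjacency matrix and the all-ones matrix to the current features, and *the span of these three matrices is closed under entrywise products*. Conjunction is a product and negation is subtraction from 1, so the truth table of any formula can simply be multiplied out. A counting quantifier is then a threshold on a row sum. The complete proof, in Appendix A, consists of two short lemmas and an induction on the formula, and it relies on no outside result.

Several ingredients have precedents. Storing one property per coordinate and iterating a fixed layer is the construction of [1]. It was extended to linear inequalities between counts by Nunn et al. [13] and Benedikt et al. [2], and our Lemma A.2 is of this kind. Branching on the truth values at the current node, as in Lemma A.4, is an idea from [11]. Our monomials are an arithmetic counterpart of the disjunctive normal forms used by Grohe [8], to remove unguarded counting from a richer logic, and by Hauke and Wałęga [9, Lemma 2]. Turning connectives into ring operations is standard, and Geerts [7] relates counting logics to matrix expressions. What we contribute is the argument that combines these ideas and makes the normal forms unnecessary.

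## 2 Graph Neural Networks

We work in the setting of [1]. Fix a set of colors $\mathrm{Col}=\{1,\dots,k\}$. A *graph* $G$ is finite and undirected, has no loops or parallel edges, and gives each node one color. We write $V$ for its set of nodes and $\mathcal N_G(v)$ for the set of neighbors of $v$.

A *simple homogeneous ACR-GNN* is given by a dimension $d\ge k$, a number $L$ of layers, rational $d\times d$ matrices $\boldsymbol C,\boldsymbol A,\boldsymbol R$, a rational bias vector $\boldsymbol b$, and a function $\mathrm{CLS}$ from $\mathbb R^d$ to $\{\mathsf{true},\mathsf{false}\}$. The initial vector $\boldsymbol x_v^{(0)}$ is the one-hot encoding of the color of $v$, padded with zeros to length $d$. Layer $t$ computes

$$\boldsymbol x_v^{(t)}=\sigma\Big(\boldsymbol x_v^{(t-1)}\boldsymbol C+\sum_{u\in\mathcal N_G(v)}\boldsymbol x_u^{(t-1)}\boldsymbol A+\sum_{u\in V}\boldsymbol x_u^{(t-1)}\boldsymbol R+\boldsymbol b\Big),$$

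where $\sigma(z)=\min(\max(z,0),1)$ acts on each coordinate. The output at $v$ is $\mathrm{CLS}(\boldsymbol x_v^{(L)})$. The constructions in [1] use the same non-linearity, and they too set the additional coordinates to zero initially.

It helps to write the layer one coordinate at a time. For nodes $v,u$, define

$$I(v,u)=[v=u],\qquad E(v,u)=[u\in\mathcal N_G(v)],\qquad J(v,u)=1,$$

where a bracket is 1 if its condition holds and 0 otherwise. For $M\in\{I,E,J\}$ and a function $q$ on the nodes, let $(Mq)(v)=\sum_{u\in V}M(v,u)\,q(u)$. If $x_i^{(t)}$ denotes the function sending $v$ to the $i$-th coordinate of $\boldsymbol x_v^{(t)}$, then

$$x_i^{(t)}=\sigma\Big(b_i+\sum_{j=1}^d\big(C_{ji}\,Ix_j^{(t-1)}+A_{ji}\,Ex_j^{(t-1)}+R_{ji}\,Jx_j^{(t-1)}\big)\Big).\tag{1}$$

## 3 ACR-GNNs and Logics

The formulas of $\mathrm{FOC}_2$ use only the variables $x$ and $y$. They are built from color atoms, edge atoms and equalities by means of $\neg$, $\wedge$ and the quantifiers $\exists^{\ge N}$ for positive integers $N$. The formula $\exists^{\ge N}y\,\psi$ says that at least $N$ values of $y$ satisfy $\psi$. Disjunction, $\exists$ and $\forall$ are abbreviations. A formula is *unary* if it has one free variable, which we take to be $x$.

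A *node property* assigns 0 or 1 to every node of every graph, so each unary formula defines a node property. A network *captures* a property if, in every graph, it outputs $\mathsf{true}$ at exactly the nodes where the property is 1. We can now state the result, which is Theorem 4.2 of [1] (Theorem 5.1 in its conference version).

**Theorem 3.1** (Barceló et al. [1])**.** *For every unary $\mathrm{FOC}_2$ formula $\alpha$ there is a simple homogeneous ACR-GNN that captures $\alpha$ on all finite undirected simple node-colored graphs.*

The difficulty is that the body of a quantifier may mix conditions on $x$, conditions on $y$, and the relation between the two. A node of the network, on the other hand, receives only sums of features that the other nodes have computed for themselves.

## 4 Formulas as Matrices

We view a formula as a 0/1 matrix, with rows indexed by the value $v$ of $x$ and columns by the value $u$ of $y$. The proof shows that this matrix is always an integer combination of *monomials* $p(v)M(v,u)q(u)$, where $M\in\{I,E,J\}$ and $p,q$ are properties that a network can compute. For example, consider

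$$\alpha(x):=\exists^{\ge3}y\,\big(\neg E(x,y)\wedge\neg(\mathrm{Red}(x)\wedge\mathrm{Red}(y))\big),$$

and let $r$ be the indicator of the red nodes. The body of the quantifier has the matrix

$$\big(1-E(v,u)\big)\big(1-r(v)r(u)\big)=J(v,u)-E(v,u)-r(v)J(v,u)r(u)+r(v)E(v,u)r(u).$$

Summing over $u$, the number of witnesses is $J1-E1-r\cdot(Jr-Er)$. This is a linear expression in the inputs of a layer, except for the factor $r$. Since $r$ takes only the values 0 and 1, we compute both alternatives and select the right one:

$$\alpha=(1-r)\cdot\sigma(J1-E1-2)\;+\;r\cdot\sigma(J1-E1-Jr+Er-2).$$

The general proof makes the same three moves: expand, sum and select.

Working with sums is what shortens the argument. A counting quantifier does not distribute over disjunctions. A proof by normal forms therefore has to separate the witnesses into disjoint kinds, such as the node itself, its neighbors and the remaining nodes, and then recombine the counts. Row sums do distribute over linear combinations. Our monomials may overlap and carry negative coefficients, the threshold $N$ is never split, and non-neighbors need no separate treatment. In particular, nothing corresponds to the translation theorem of [11], to its extension to counting, or to the eight modalities of [1].

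The proof also shows where the assumptions on graphs matter: $I$, $E$ and $J$ must be symmetric, and their entrywise products must stay in their span. The second condition fails for two edge relations that may overlap. Indeed, Chen and Wang [4] show that $\exists y\,(E_1(x,y)\wedge E_2(x,y))$ is not captured when each relation is aggregated separately.

Appendix B records two by-products that are not needed for Theorem 3.1. Formulas of the description logic $\mathcal{ALCQ}$ require no readout, which is the other positive theorem of [1]. Also, the dimension of the network can be kept singly exponential in the number of subformulas, independently of the thresholds.

## A Proof of Theorem 3.1

All identities below hold in every graph, with coefficients that do not depend on the graph. Note that $\sigma(z)=[z\ge1]$ for every integer $z$.

**Definition A.1.** Let $\mathcal P$ be the smallest set of node properties that contains the $k$ color indicators and, whenever it contains $q_1,\dots,q_m$, also contains

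$$\sigma\big(b+c_1M_1q_1+\dots+c_mM_mq_m\big)\tag{2}$$

for all integers $b,c_1,\dots,c_m$ and all $M_1,\dots,M_m\in\{I,E,J\}$.

Since $Ip=p$, the set $\mathcal P$ contains $1=\sigma(1)$, and with $p$ and $q$ it contains $1-p=\sigma(1-p)$ and $pq=\sigma(p+q-1)$.

**Lemma A.2.** *Every $p\in\mathcal P$ is captured by a simple homogeneous ACR-GNN.*

*Proof.* Take a list $p_1,\dots,p_d$ that contains $p$, starts with the $k$ colors, and obtains each later entry from earlier ones by (2). Collecting terms, we can write, for $i>k$,

$$p_i=\sigma\Big(b_i+\sum_{j<i}\big(C_{ji}\,Ip_j+A_{ji}\,Ep_j+R_{ji}\,Jp_j\big)\Big).$$

Use these coefficients as the weights in (1), put $C_{ii}=1$ for $i\le k$, and set all other weights and biases to 0.

Then $x_i^{(t)}=p_i$ for all $t\ge i$, by induction on $i$. A coordinate $i\le k$ starts as $p_i$ and never changes. A coordinate $i>k$ reads only coordinates $j<i$, and these are correct at layer $t-1\ge j$. Take $L=d$, and let $\mathrm{CLS}$ test whether the coordinate of $p$ is 1. □

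**Definition A.3.** A *monomial* is a function $(v,u)\mapsto p(v)M(v,u)q(u)$ with $p,q\in\mathcal P$ and $M\in\{I,E,J\}$. Let $\mathcal S$ be the set of finite integer linear combinations of monomials.

The set $\mathcal S$ is closed under entrywise products. Indeed, $\mathcal P$ is closed under products, and the entrywise product of two of $I,E,J$ is one of them or zero. It is also closed under exchanging $v$ and $u$, because $I,E,J$ are symmetric.

**Lemma A.4.** *If $K\in\mathcal S$ and $N$ is an integer, then the property $v\mapsto\big[\sum_{u}K(v,u)\ge N\big]$ belongs to $\mathcal P$.*

*Proof.* Write $K(v,u)=\sum_{j=1}^m c_j\,p_j(v)M_j(v,u)q_j(u)$, so that

$$\sum_u K(v,u)=\sum_{j=1}^m p_j(v)\,c_j\,(M_jq_j)(v).$$

For each $s\in\{0,1\}^m$, the following two properties belong to $\mathcal P$:

$$e_s=\prod_{j:\,s_j=1}p_j\prod_{j:\,s_j=0}(1-p_j),\qquad g_s=\sigma\Big(1-N+\sum_{j=1}^m s_j\,c_j\,M_jq_j\Big).$$

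At a node $v$, we have $e_s(v)=1$ only for $s=(p_1(v),\dots,p_m(v))$, and for that $s$ we have $g_s(v)=[\sum_uK(v,u)\ge N]$. Hence the property in question is $\sigma\big(\sum_s e_sg_s\big)$, which is in $\mathcal P$. □

*Proof of Theorem 3.1.* For an $\mathrm{FOC}_2$ formula $\psi$, let $K_\psi(v,u)\in\{0,1\}$ be its truth value when $x$ denotes $v$ and $y$ denotes $u$. We show by induction on $\psi$ that $K_\psi\in\mathcal S$.

- *Atoms.* A color atom gives $p(v)$ or $p(u)$ for a color indicator $p$, and this is a monomial with $M=J$. An equality gives $I$ or $J$, and an edge atom gives $E$ or $0$.
- *Connectives.* We have $K_{\neg\psi}=J-K_\psi$, and $K_{\psi\wedge\chi}$ is the entrywise product of $K_\psi$ and $K_\chi$.
- *Quantifiers.* By Lemma A.4 applied to $K_\psi$, the truth value of $\exists^{\ge N}y\,\psi$ is $p(v)$ for some $p\in\mathcal P$, which is again a monomial with $M=J$. For $\exists^{\ge N}x\,\psi$, exchange $v$ and $u$.

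Finally, a unary formula $\alpha(x)$ holds at $v$ exactly when $\sum_uK_\alpha(v,u)\ge1$, because $K_\alpha(v,u)$ does not depend on $u$. By Lemma A.4 the property defined by $\alpha$ is in $\mathcal P$, and by Lemma A.2 it is captured. □

## B Details on the Constructed Networks

**No readout for $\mathcal{ALCQ}$.** The formulas of $\mathcal{ALCQ}$ are built from colors by Boolean connectives and conditions of the form "at least $N$ neighbors satisfy $q$". Such a condition is the property $\sigma(1-N+Eq)$. These formulas are therefore derived by rule (2) without using $J$, and Lemma A.2 produces a network with $\boldsymbol R=0$. This is Theorem 4.1 of [1], with essentially its original proof.

**Dimension.** If $\alpha$ has $n$ occurrences of subformulas, then dimension $k+O(n2^n)$ suffices. Call a property *basic* if it is a color occurring in $\alpha$ or is defined by a quantified subformula of $\alpha$. There are at most $n$ basic properties. Every factor $p$ or $q$ of a monomial arising in the induction is a possibly empty product of basic properties. There are at most $2^n$ such products, and each takes one application of (2).

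In Lemma A.4 it is enough to sum over the vectors $s$ that occur at some node of some graph. The values of the basic properties at a node determine $s$, so there are at most $2^n$ such vectors. For each of them, the properties

$$e_s=\sigma\Big(1-\sum_{j:\,s_j=0}p_j-\sum_{j:\,s_j=1}(1-p_j)\Big),\qquad g_s,\qquad e_sg_s$$

take one application of (2) each, and the final sum takes one more. Lemma A.4 is used at most $n+1$ times. The list in Lemma A.2 thus has at most $k+2^n+(n+1)(3\cdot2^n+1)$ entries, and the thresholds of $\alpha$ affect only the biases.
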